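\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\Q{{\mathbb Q}}
\def\D{\mathcal{D}}
\def\F{\mathcal{F}}
\def\ter{\mathbf{ter}}
\DeclareMathOperator{\cf}{cf}
\DeclareMathOperator{\sgn}{sgn}

\title{Substitutes for teridentity:\\ from Peirce's reduction thesis to weak compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On an infinite domain every relation is a bond of unary relations, binary relations and copies of teridentity. We ask which other ternary relations can take the place of teridentity in this statement. On countably infinite domains they are exactly those that contain an infinite triangular configuration. With unary and binary relations freely available, three copies of such a relation produce teridentity and $n$ copies produce any $n$-ary relation, while all the remaining ternary relations together do not produce teridentity. We prove in ZFC that this criterion, and also the bound of three copies, holds on an uncountable domain if and only if its cardinality is weakly compact. On the real line the number of copies needed is unbounded.
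\end{abstract}

\section*{Introduction}

We study completeness in Peirce's algebra of relations. Its operation, the bond, is a primitive positive definition in which every bound variable links exactly two predicates and every free variable occurs once. A variable cannot be copied, so copying has to be done by a relation, the teridentity $I_3=\{(x,x,x)\}$. Peirce's reduction thesis, formalized by Herzberger \cite{Herz} and Burch \cite{Bur}, says that teridentity is not a bond of unary and binary relations, and that on an infinite domain everything is a bond once teridentity is added to them. Koshkin \cite{Kos} made the thesis quantitative: a non-degenerate $n$-ary relation on an infinite domain takes exactly $n-2$ ternary factors, and all of them can be teridentities.

So one ternary relation suffices. Does it have to be teridentity? Let us call a ternary relation \emph{complete} when teridentity is a bond of its copies and of unary and binary relations. One might expect every non-degenerate ternary relation to be complete, since all of them are irreducible. But on $\N$ one copy of $x+y=z$ produces teridentity, the relation $\max(x,y)=z$ needs three copies, and no number of copies of ``$x,y,z$ are not all equal'' is enough. We would like to know which relations are complete, how many copies they may need, and whether incomplete relations can become complete together. To our knowledge, these questions have not been considered on infinite domains.

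On finite domains they belong to the study of networks without fan-out. Feder \cite{Fed} identified delta-matroids as the obstruction to simulating fan-out in Boolean constraint problems. Cook and Bruck \cite{Cook,CB} determined which Boolean predicates of arity at most three implement each other, showed that implementability is undecidable for larger predicates, and found that most predicates do not implement three-way equality. Complete ternary relations for general primitive positive definitions on finite domains are given in \cite{Kos26}, but there teridentity comes for free with identification of variables.

The closest precedent for our results concerns functions. S\l upecki \cite{Slu} described the functions on a finite set with at least three elements that generate all functions when the unary ones are given. Gavrilov \cite{Gav} showed that on a countably infinite set exactly two maximal clones contain all unary functions. Goldstern and Shelah \cite{GS} extended this to weakly compact cardinals, and showed that on a successor $\kappa$ of a regular cardinal there are $2^{2^\kappa}$ such clones. From this work we borrow the plan of using partition theorems for positive results, and their failure for negative ones. Its arguments proceed by induction on terms, however, and bonds have cycles. Cycles turn out to be the reason why some complete relations need more than one copy.

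Our main result (Theorem \ref{Main}) is that a set of ternary relations on a countably infinite domain is complete if and only if one of its members $T$ is \emph{triangular}. This means that, after a permutation of positions, $T$ has an infinite sequence of tuples $(a_i,b_i,c_i)$ such that $T(a_i,b_j,c_k)$ with $i\leq j$ holds only for $i=j=k$. Three copies of such $T$ bonded in a triangle produce teridentity, so a larger bond never succeeds where the triangle fails. The count in the reduction thesis barely changes when teridentity is replaced by $T$: a non-degenerate $n$-ary relation takes either $n-2$ or $n$ copies (Theorem \ref{Count}).

On uncountable domains the answer depends on the cardinality. The criterion and the bound of three copies each hold precisely at weakly compact cardinals, and so does the statement that a union of two incomplete sets is incomplete (Theorem \ref{WC}). At $\beth_\omega$ there is a finite bound larger than three (Theorem \ref{Beth}), and on the real line there is no bound (Theorem \ref{Reals}). No assumption about the size of the continuum is needed for the latter.

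Section \ref{Prelim} fixes the terminology, and Section \ref{Net} translates completeness into a problem about labeling cubic graphs. The criterion is proved in Section \ref{Tri}. Section \ref{Lad} builds complete sets of relations from partial orders and uses them to characterize weak compactness, and Section \ref{Real} applies the same construction to the real line. Section \ref{Fin} makes a brief comparison with finite domains, and the final section lists open problems.

\section{Preliminaries}\label{Prelim}

We work in ZFC and follow the terminology of \cite{Kos}. Relations live on a domain $\D$ of cardinality $\kappa\geq2$, and those of arity $1,2,3$ are called unaries, binaries and ternaries. The relations $U_n$, $I_n$ and $D_n$ consist of all $n$-tuples, the constant ones, and the ones with pairwise distinct members. A relation is \emph{degenerate} when, up to the order of positions, it is a Cartesian product of relations of smaller arity.

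A \emph{bond} is an existentially quantified conjunction of predicates, its \emph{factors}, such that no factor repeats a variable, each free variable occurs in one factor, and each bound variable in two. Its \emph{diagram} has the factors as vertices, the bound variables as edges, and the free variables as hanging edges, called \emph{loose ends}. Substituting a bond for a factor gives a bond. Conversely, any group of factors can be \emph{merged} into a single factor, their bond.

\begin{definition}
Let $\Gamma$ be a set of ternaries on $\D$. A \textbf{$\boldsymbol\Gamma$-bond} is a bond whose factors are unaries, binaries and members of $\Gamma$. We write $\ter_\Gamma(R)$ for the least number of ternary factors in a $\Gamma$-bond defining $R$, and $\infty$ if there is no such bond. The set $\Gamma$ is \textbf{complete} when $\ter_\Gamma(I_3)<\infty$. A single ternary $T$ is treated as the set $\{T\}$, and
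$$c(\kappa):=\sup\{\ter_T(I_3)\mid T\text{ is a complete ternary on }\D\}.$$
\end{definition}
\noindent For $T=I_3$ we recover the $I_3$-ternarity of \cite[Section 9]{Kos}. When $\D$ is infinite, the tuples of an $n$-ary $R$ can be coded by elements of $\D$. Letting $R_s(t,x)$ say that $t$ codes a tuple of $R$ with $s$-th member $x$, we get Peirce's hypostatic abstraction
$$R(x_1,\dots,x_n)=\exists t_1\dots\exists t_n\Big[I_n(t_1,\dots,t_n)\land\bigwedge_s R_s(t_s,x_s)\Big].$$
Since $I_n$ is a chain of $n-2$ teridentities, for $n\geq3$ and infinite $\D$ we have
\begin{equation}\label{Hyp}
\ter_\Gamma(R)\leq\ter_\Gamma(I_n)\leq(n-2)\,\ter_\Gamma(I_3).
\end{equation}
Thus, on an infinite domain $\Gamma$ is complete exactly when every relation is a $\Gamma$-bond.

The \emph{graph} of a $\Gamma$-bond is its diagram with every chain of binaries replaced by a single edge. The next lemma adapts the merging and counting arguments of \cite[Sections 8, 9]{Kos}.

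\begin{lemma}\label{Normal}
Let $R$ be a non-degenerate $n$-ary, $n\geq3$, with $\ter_\Gamma(R)=m<\infty$. Then $R$ has a $\Gamma$-bond whose graph is connected, has no loops or multiple edges, and has exactly $m$ vertices, all of degree $3$. Moreover, $m\equiv n\pmod 2$ and $m\geq n-2$, with equality only when the graph is a tree.
\end{lemma}
\begin{proof}
Take a $\Gamma$-bond with $m$ ternaries. Components without loose ends are true sentences because $R\neq\emptyset$, and we drop them. What remains is connected because $R$ is non-degenerate, and contains a ternary because $n\geq3$. A ternary with an edge leading to a unary, a ternary with a loop, or two ternaries joined by two edges could be merged into a factor of arity at most $2$. This would decrease $m$, so none of them occurs. If $e$ edges are not loose ends then $3m=2e+n$ and $e\geq m-1$, with equality only for a tree.
\end{proof}

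An uncountable cardinal $\kappa$ is \emph{weakly compact} when every $2$-coloring of the two-element subsets of $\kappa$ has a homogeneous set of size $\kappa$. We use two classical facts, see \cite[\S8]{CN} and \cite[\S7]{Kan}.
\begin{itemize}
\item[(W1)] If $\kappa$ is $\aleph_0$ or weakly compact then every finite coloring of the three-element subsets of $\kappa$ has a homogeneous set of size $\kappa$.
\item[(W2)] If $\kappa$ is uncountable, regular and not weakly compact then some linear order of size $\kappa$ has no strictly increasing and no strictly decreasing sequence of length $\kappa$.
\end{itemize}
A set will be called \emph{large} when it has cardinality $\kappa$.

\section{Patterns and networks}\label{Net}

The binaries in a $\Gamma$-bond are arbitrary, which makes it hard to prove that no bond defines a given relation. When that relation is teridentity they can be eliminated.

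\begin{definition}
A ternary $P$ on a set $J$ is \textbf{reflexive} when it contains all constant tuples. Its third position is \textbf{tight} when $P(i,i,k)$ holds only for $k=i$, and \textbf{slack} when it holds for all $i,k$, and similarly for the other two positions. Given a ternary $T$ on $\D$ and a family of its tuples $(a_i,b_i,c_i)$, $i\in J$, the reflexive relation
$$P(i,j,k):=T(a_i,b_j,c_k)$$
is called a \textbf{pattern} of $T$ on $J$.
\end{definition}

\begin{definition}
A \textbf{network} on $J$ is a finite connected graph with three loose ends, without loops or multiple edges, in which every vertex $v$ has a first, a second and a third edge and carries a reflexive ternary $P_v$ on $J$. A labeling of the edges by elements of $J$ \textbf{satisfies} $v$ when the labels of its three edges form a tuple of $P_v$, and is a \textbf{solution} when it satisfies every vertex. The network is \textbf{rigid} when the three loose ends have equal labels in every solution.
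\end{definition}
\noindent Constant labelings are always solutions. If $J$ is replaced by a subset then patterns remain patterns and rigid networks remain rigid. We refer to this as \emph{shrinking} $J$.

\begin{lemma}\label{Network}
The number $\ter_\Gamma(I_3)$ is the least number of vertices in a rigid network of patterns of members of $\Gamma$ on a large set. In a network attaining this minimum, called a \textbf{minimal network} for $\Gamma$, every position occupied by a loose end is tight and no position is slack.
\end{lemma}
\begin{proof}
Given such a network with $m$ vertices, identify $J$ with $\D$. A pattern of $T$ is a bond of one copy of $T$ with the graphs of the maps $i\mapsto a_i$, $i\mapsto b_i$, $i\mapsto c_i$. So the network is a $\Gamma$-bond with $m$ ternaries, and by rigidity and reflexivity it defines $I_3$.

Conversely, take a $\Gamma$-bond for $I_3$ as in Lemma \ref{Normal}. For each $i\in\D$ fix a satisfying assignment $\sigma_i$ of all its variables that gives the free ones the value $i$. At every ternary factor the $\sigma_i$ pick out a family of tuples, hence a pattern on $\D$, and the graph becomes a network. Given a solution, evaluate all variables along an edge labeled $i$ by $\sigma_i$. The binaries are satisfied because each of them sees a single $\sigma_i$, and the ternaries are satisfied by the definition of patterns. The free variables receive the labels of the loose ends, so these labels are equal.

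If a position occupied by a loose end were not tight, we could label that end $k$ and all other edges $i$, for suitable $k\neq i$, and violate rigidity. If a position of $P_v$ were slack then $P_v$ would contain the reflexive relation $I_2\times U_1$, up to the order of positions. Replacing $P_v$ by it we would still define $I_3$, with one ternary fewer.
\end{proof}
\noindent A minimal network remains minimal when $J$ is shrunk to a large subset. Hence \emph{no position can become slack after such shrinking}. As a first application, finite sets of ternaries can be traded for single ones.

\begin{corollary}\label{Single}
For any non-empty finite set $\Gamma$ of ternaries on an infinite domain there is a ternary $T$ on it with $\ter_T(I_3)=\ter_\Gamma(I_3)$.
\end{corollary}
\begin{proof}
Split $\D$ into $|\Gamma|$ large parts, put an isomorphic copy of one member of $\Gamma$ on each, and let $T$ be the union of the copies. Patterns of members of $\Gamma$ are patterns of $T$. Conversely, in a rigid network of patterns of $T$ on a large $J$ we can shrink $J$ to a large set on which the family of tuples at each vertex stays in one part. The patterns then come from members of $\Gamma$.
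\end{proof}

\section{Triangular relations}\label{Tri}

\begin{definition}
A ternary on an infinite domain of cardinality $\kappa$ is \textbf{diagonal} when $I_3$ is one of its patterns on $\kappa$. It is \textbf{triangular} when, after a permutation of positions, it has a pattern $P$ on $\kappa$ such that
\begin{equation}\label{TriCond}
P(i,j,k)\text{ and }i\leq j\quad\Longrightarrow\quad i=j=k.
\end{equation}
\end{definition}
\noindent By Lemma \ref{Network}, the diagonal relations are those with $\ter_T(I_3)=1$. For triangular ones we can use the familiar device of forcing equality by a cycle of inequalities, cf.\ \cite{Tov}. If $P$ is reflexive and satisfies \eqref{TriCond} then, for $n\geq3$,
\begin{equation}\label{Cycle}
I_n(x_1,\dots,x_n)=\exists t_1\dots\exists t_n\big[P(t_1,t_2,x_1)\land P(t_2,t_3,x_2)\land\dots\land P(t_n,t_1,x_n)\big].
\end{equation}
Indeed, the conjunction gives $t_1\geq t_2\geq\dots\geq t_n\geq t_1$, so all $t_s$ coincide, and then all $x_s$ coincide with them. Thus $\ter_T(I_n)\leq n$ for triangular $T$ on any infinite domain.

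The converse rests on the following lemma. A relation on a linearly ordered set is \emph{order invariant} when membership of a tuple depends only on the equalities and inequalities among its members.

\begin{lemma}\label{Peel}
In a rigid network of order invariant relations on $\Q$ some $P_v$ satisfies \eqref{TriCond} after a permutation of positions.
\end{lemma}
\begin{proof}
Call a position of $P_v$ \emph{solvable} when any labels in the other two positions can be completed to a tuple of $P_v$. Suppose that some position, say the third, is tight and not solvable. The projection of $P_v$ to the first two positions is reflexive, order invariant and not universal. After swapping them if necessary, it contains no pair with $i<j$, and tightness gives \eqref{TriCond}. So let us assume that every tight position is solvable, and construct a solution that violates rigidity.

Let $e_1,e_2,e_3$ be the loose ends. Attach to the hanging end of $e_1$ a new vertex $o$ that imposes no condition. Given a set of vertices $S\ni o$, call an edge \emph{inner}, \emph{boundary} or \emph{outer} when it has two, one or no ends in $S$. Call $S$ \emph{flexible} when every labeling of the boundary edges extends to the inner edges so as to satisfy all vertices of $S$. The set $\{o\}$ is flexible. Let $S$ be a maximal flexible set.

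Consider a vertex $v\notin S$ adjacent to $S$. Suppose that $v$ can be satisfied by choosing labels on its edges into $S$, whatever the labels on its remaining edges. Then $S\cup\{v\}$ is flexible: we satisfy $v$ first and $S$ afterwards. By reflexivity, this would be the case if $v$ had two or three edges into $S$. So $v$ has exactly one such edge, and its position is not solvable. By our assumption it is not tight either. By order invariance, there is $\varepsilon_v\in\{1,-1\}$ such that $v$ is satisfied when this edge is labeled $\varepsilon_v$ and its other two edges, which are outer, are labeled $0$.

Label all outer edges $0$, and the boundary edge at each such $v$ by $\varepsilon_v$. This satisfies all vertices outside $S$. The only other possible boundary edges are $e_2$ and $e_3$. Whichever of them are boundary edges get the labels $2$ and $3$, respectively. By flexibility, the labeling extends to a solution.

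Now take a positive $\delta\in\Q$ smaller than all positive labels used, and change every label $0$ on an inner edge to $\delta$. No boundary edge is labeled $0$, so the equalities and inequalities at the vertices of $S$ are unchanged, and we still have a solution. In it $e_1$, which is not outer, has a non-zero label. The label of $e_2$ is $0$ or $2$, and that of $e_3$ is $0$ or $3$. These three labels cannot be equal.
\end{proof}

\begin{theorem}[\textbf{Completeness criterion}]\label{Main}
Suppose that $|\D|$ is $\aleph_0$ or weakly compact. A set of ternaries on $\D$ is complete if and only if it contains a triangular relation.
\end{theorem}
\begin{proof}
Sufficiency follows from \eqref{Cycle}. For necessity, take a minimal network on $J=\kappa$. Color a set $\{i_1<i_2<i_3\}$ by the list of all $(v,p,q,r)$, with $p,q,r\in\{1,2,3\}$, for which $P_v(i_p,i_q,i_r)$ holds. By (W1) we can shrink $J$ to a homogeneous set of order type $\kappa$. Every subset of $J$ with at most three elements is an initial segment of a three-element one, so all $P_v$ are now order invariant.

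Define relations on $\Q$ by the same conditions on equalities and inequalities. The network remains rigid, because the finitely many labels of a solution in $\Q$ can be moved into $J$ preserving their order. By Lemma \ref{Peel}, some $P_v$ satisfies \eqref{TriCond} after a permutation of positions, on $\Q$ and hence on $J$. The relation it comes from is triangular.
\end{proof}

The criterion strengthens the irreducibility clause of Peirce's thesis. Teridentity stays out of reach when all non-triangular ternaries are admitted as factors, and so does every relation that could replace it.

\begin{corollary}\label{Closed}
If $|\D|$ is $\aleph_0$ or weakly compact then no triangular relation is a bond of unaries, binaries and non-triangular ternaries.
\end{corollary}
\noindent The reducibility clause takes the following form.

\begin{theorem}[\textbf{Reduction to a given ternary}]\label{Count}
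Suppose that $|\D|$ is $\aleph_0$ or weakly compact. Let $T$ be a ternary and $R$ a non-degenerate $n$-ary on $\D$, $n\geq3$.

\textup{(i)} If $T$ is diagonal then $\ter_T(R)=n-2$.

\textup{(ii)} If $T$ is triangular but not diagonal then $\ter_T(R)\in\{n-2,n\}$ and $\ter_T(I_n)=n$.

\textup{(iii)} If $T$ is not triangular then $\ter_T(I_n)=\infty$.
\end{theorem}
\begin{proof}
The claims about $R$ follow from \eqref{Hyp}, \eqref{Cycle} and Lemma \ref{Normal}. Bonding $n-3$ positions of $I_n$ with $U_1$ gives $I_3$, so (iii) follows from Theorem \ref{Main}. Finally, suppose $\ter_T(I_n)=n-2$. Then $I_n$ has a $T$-bond whose graph is a tree. Close all but three of its loose ends with $U_1$. Some ternary vertex has the remaining loose ends in three different branches, and each non-empty branch merges into a binary. Hence $\ter_T(I_3)=1$ and $T$ is diagonal.
\end{proof}

\begin{example}
On $\N$ the relation $x+y=z$ is diagonal, as the tuples $(4^i,4^i,2\cdot4^i)$ show. For $\max(x,y)=z$ the tuples $(2i,2i+1,2i+1)$ give the pattern $i\leq j=k$, which satisfies \eqref{TriCond} with the first two positions swapped. This relation is not diagonal. Any infinite family of its tuples has two members with the maximum in the same position, say $(a,b,b)$ and $(a',b',b')$ with $a\leq a'$, and then $(a,b',b')$ is also its tuple. So $I_n$ takes exactly $n$ copies of it.
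\end{example}

\begin{example}
No $T\supseteq D_3$ on $\N$ is triangular. Indeed, \eqref{TriCond} forces the $b_j$ to be pairwise distinct, and likewise the $c_k$. So there are $j>0$ and $k$ with $a_0,b_j,c_k$ pairwise distinct, and $P(0,j,k)$ holds. In particular, $D_3$, the complement of $I_3$, and $I_3\cup D_3$ are incomplete even when taken together. Note that the last of them coincides with teridentity on every two-element subset.
\end{example}

\section{Ladders and weak compactness}\label{Lad}

For partial orders $p,q$ on $\D$, which we take to be reflexive, define the ternary
$$L(p,q)(x,y,z):=\big[\,p(x,y)\Rightarrow\big(x=y\land q(x,z)\big)\big].$$
If $x$ and $y$ are known to lie below and above some $t$ in the order $p$, it yields a value $z$ that lies above $t$ in the order $q$. We will iterate this passage from one order to another until the order is equality.

\begin{definition}
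Let $p_0,\dots,p_N$ be partial orders on $\D$ with $p_0$ linear, and let $p_{N+1}$ be equality. Their \textbf{ladder} consists of the relations $L_s^+:=L(p_s,p_{s+1})$ and $L_s^-:=L(p_s,p_{s+1}^{-1})$ for $0\leq s\leq N$. We call $s$ the \textbf{level} of $L_s^\pm$.
\end{definition}

\begin{lemma}\label{Ladder}
Every ladder is complete.
\end{lemma}
\begin{proof}
Start from three copies of $L_N^+=L_N^-$, with the free variables in their third positions. For each factor of level $s\geq1$, bond its first position to the third position of a new $L_{s-1}^-$, and its second position to the third position of a new $L_{s-1}^+$. This produces three trees with $3\cdot2^N$ leaves of level $0$. Arrange the leaves in one cycle, bonding the second position of each to the first position of the next.

Constant assignments satisfy this bond. In any satisfying assignment the values $x,y$ in the first two positions of a leaf obey $p_0(y,x)$, since $p_0$ is linear. So all variables of the cycle have the same value $t$. We claim that $x=y=t$ in every factor. If this is so at level $s-1$ then a factor of level $s$ has $p_s(x,t)$ and $p_s(t,y)$. Transitivity gives $p_s(x,y)$, hence $x=y$, and antisymmetry gives $x=y=t$. At level $N$ it follows that the free variables equal $t$.
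\end{proof}

\begin{theorem}\label{WC}
For an infinite domain of cardinality $\kappa$ the following are equivalent.

\textup{(i)} $\kappa$ is $\aleph_0$ or weakly compact.

\textup{(ii)} Every complete ternary is triangular.

\textup{(iii)} $c(\kappa)=3$.

\textup{(iv)} The union of two incomplete sets of ternaries is incomplete.

\noindent When they fail, $c(\kappa)\geq5$.
\end{theorem}
\begin{proof}
Let $\D=\kappa$. Theorem \ref{Main} shows that (i) implies (ii) and (iv), and (ii) implies $c(\kappa)\leq3$ by \eqref{Cycle}. The triangular relation $L(\leq,=)$ is not diagonal: a pattern with tight third position must come from constant tuples, and $(a,a',a')$ is in the relation whenever $a>a'$. Since finite values of $\ter_T(I_3)$ are odd, (ii) implies (iii).

Suppose that (i) fails. If $\kappa$ is regular let $\prec$ be a linear order on $\kappa$ given by (W2). If $\kappa$ is singular, cut it into $\cf\kappa$ consecutive intervals of size less than $\kappa$, and obtain $\prec$ from $<$ by reversing each interval. A $\prec$-decreasing sequence then visits only finitely many intervals, so in neither case is there one of length $\kappa$. Following Sierpi\'nski's idea of comparing a linear order with a well-order \cite{Sie}, put
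$$x\sqsubseteq y\quad\Longleftrightarrow\quad x\leq y\text{ and }x\preceq y.$$
The ladder of $\leq$ and $\sqsubseteq$ consists of
\begin{gather*}
L_0^+=\big[x>y\lor(x=y\land x\sqsubseteq z)\big],\qquad
L_0^-=\big[x>y\lor(x=y\land z\sqsubseteq x)\big],\\
L_1=\big[x\not\sqsubseteq y\lor x=y=z\big].
\end{gather*}

\emph{Claim 1. Patterns of $L_0^\pm$ on large sets have no tight positions.} These relations are preserved when $x$ is increased or $y$ is decreased, which rules out the first two positions. If the third is tight then $a_i=b_i$ for all $i$, and the $a_i$ are pairwise distinct. Let $a_i<a_j$. For $L_0^+$ we have $a_j\sqsubseteq c_j$ and $a_i\not\sqsubseteq c_j$. Since $a_i<c_j$, this gives $a_j\preceq c_j\prec a_i$. For $L_0^-$ we have $c_i\sqsubseteq a_i$ and $c_i\not\sqsubseteq a_j$. Since $c_i<a_j$, this gives $a_j\prec c_i\preceq a_i$. In both cases the $a_i$, listed in increasing order, form a $\prec$-decreasing sequence of length $\kappa$, which is impossible.

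\emph{Claim 2. $L_1$ is incomplete.} Otherwise take a minimal network for it on $J=\kappa$. A tuple of $L_1$ either has $x\not\sqsubseteq y$ or is constant. Shrink $J$ to a large set on which each vertex uses tuples of one kind only. The first kind would make the third position slack, so the tuples at every $v$ are $(f_v(i),f_v(i),f_v(i))$ for some $f_v:J\to\kappa$. We will find a solution with pairwise distinct labels, contrary to rigidity.

Let $\kappa$ be singular. The list of intervals containing the values $f_v(i)$ has at most $\cf\kappa<\kappa$ possibilities, so it is the same for infinitely many $i$. Among them choose an infinite set on which each $f_v$ is constant or injective. Distinct elements of one interval are $\sqsubseteq$-incomparable, so any labeling by distinct elements of this set is a solution.

Let $\kappa$ be regular. We can shrink $J$ to a large set on which each $f_v$ is constant or strictly increasing, and constants are excluded because they give slack positions. Reindex $J$ by $\kappa$ in increasing order. Then $v$ is satisfied as soon as the labels $i,j$ of its first two edges obey $i>j$ or $f_v(j)\prec f_v(i)$. Form a directed graph whose nodes are the edges of the network, with an arc from the first to the second edge of each vertex. A node lies on at most two arcs, so the components are paths and cycles. We label them one at a time, each above all labels used before. A component that is not a directed cycle has a labeling by distinct ordinals decreasing along the arcs. Consider a directed cycle $g_1\to\dots\to g_r\to g_1$ whose last arc comes from $v$. As there is no $\prec$-increasing sequence of length $\kappa$, there are limit ordinals $i<j$ above the used labels with $f_v(j)\prec f_v(i)$. Label $g_r,g_{r-1},\dots,g_2$ by $i,i+1,\dots,i+r-2$, and $g_1$ by $j$. All vertices are satisfied, and the claim is proved.

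By Claim 1 and Lemma \ref{Network}, the set $\{L_0^+,L_0^-\}$ is incomplete. So is $\{L_1\}$, and their union is complete, so (iv) fails. A network with fewer than five vertices is a single vertex or a triangle, and every vertex of it has a loose end. If a minimal network for the ladder were of this form, it would use only $L_1$ by Claim 1, contrary to Claim 2. By Corollary \ref{Single}, $c(\kappa)\geq5$, so (iii) fails as well.
\end{proof}

A finite bound can survive the failure of weak compactness. We will use the canonization lemma of Erd\H os, Hajnal and Rado \cite{EHR,EHMR} in the following form. Let $\kappa$ be an uncountable strong limit cardinal of countable cofinality, and let its three-element subsets be finitely colored. Then there are infinite blocks $J_0,J_1,\ldots\subseteq\kappa$, each entirely below the next, with sizes increasing to $\kappa$, such that the color of a three-element subset of their union depends only on how many elements it has in each block.

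\begin{theorem}\label{Beth}
If $\kappa$ is an uncountable strong limit cardinal of countable cofinality, for example $\beth_\omega$, then $5\leq c(\kappa)<\infty$.
\end{theorem}
\begin{proof}
The lower bound is in Theorem \ref{WC}. Fix an ordered set $J^*$ made of consecutive blocks whose order types are infinite cardinals $\kappa_0<\kappa_1<\dots$ with supremum $\kappa$. Let $\Phi$ be the finite set of ternaries on $J^*$ in which membership depends only on the order of the members and on which of them share a block.

Given a minimal network on $\kappa$ for a complete $T$, apply the canonization lemma to the coloring from the proof of Theorem \ref{Main}. By Ramsey's theorem, we can pass to a subsequence of blocks so that the color of $\{i_1<i_2<i_3\}$ depends only on which of its elements share a block. Smaller sets can be completed to three-element ones from later blocks, so the patterns now depend only on order and on sharing of blocks. There is an increasing map of $J^*$ that sends different blocks into different blocks of this subsequence. Hence $T$ has a minimal network on $J^*$ with all patterns in $\Phi$. By Lemma \ref{Network}, $\ter_T(I_3)$ is therefore determined by the set of members of $\Phi$ that are patterns of $T$, and there are finitely many such sets.
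\end{proof}

\section{The real line}\label{Real}

To make $c(\kappa)$ infinite we need long ladders in which no level can be bypassed. Their orders must be independent of each other, even after the domain is rearranged by binaries. Such orders are supplied by the entangled sets of Abraham and Shelah \cite{AS}. Throughout this section $\theta:=\cf(2^{\aleph_0})$, an uncountable regular cardinal, and $\sgn$ of a vector is taken coordinatewise. The case $k=1$ of the next lemma is due to Bonnet and Shelah \cite{BS} and Todor\v cevi\'c \cite{Tod}. We include a version of the standard proof.

\begin{lemma}\label{Ent}
There is a set $E\subseteq\R$ of size $\theta$ with the following property. Let $n,k\geq1$, let $F$ be a family of $\theta$ pairwise disjoint $n$-tuples, each consisting of distinct elements of $E$, and let $\varepsilon_1,\dots,\varepsilon_k\in\{+,-\}^n$. Then there are $u_1,\dots,u_{k+1}\in F$ with $\sgn(u_p-u_q)=\varepsilon_p$ whenever $p<q$.
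\end{lemma}
\begin{proof}
There are $2^{\aleph_0}$ upper semicontinuous functions $\R^m\to[-\infty,\infty]$, $m\geq1$. Write their set as an increasing union of sets $\F_\xi$, $\xi<\theta$, of size less than $2^{\aleph_0}$. Recursively choose a real $x_\xi$ different from the earlier ones and from the values of the functions in $\F_\xi$ at tuples of earlier ones. Let $E:=\{x_\xi\mid\xi<\theta\}$.

For $k=1$ we use induction on $n$, the case $n=1$ being clear. Passing to $\theta$ tuples and permuting coordinates, we may assume that the last member of each tuple has the largest index $\xi$. Since $u_1,u_2$ can be interchanged, we may also assume $\varepsilon_1=(\delta,-)$. Write the tuples as $(w,y)$ with $w\in\R^{n-1}$, and define the upper semicontinuous function
$$g(w'):=\inf\{y\mid(w,y)\in F,\ \sgn(w-w')=\delta\}.$$
If the required pair does not exist then $y\leq g(w)$ for all $(w,y)\in F$. By the choice of the $x_\xi$, equality holds for fewer than $\theta$ tuples. So there is a rational $\rho$ such that $y<\rho<g(w)$ for $\theta$ tuples. By the induction hypothesis, two of those, $(w,y)$ and $(w',y')$, have $\sgn(w-w')=\delta$. Then $g(w')\leq y<\rho<g(w')$, a contradiction.

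For larger $k$, discard the tuples that lie in a rational open box containing fewer than $\theta$ members of $F$. Fewer than $\theta$ are discarded. Among the rest find $u_1,u$ with $\sgn(u_1-u)=\varepsilon_1$. This equality persists when $u$ varies in a small rational box around it. The box contains $\theta$ members of $F$, and we find $u_2,\dots,u_{k+1}$ among them by induction on $k$.
\end{proof}

\begin{theorem}\label{Reals}
Suppose that $\cf\kappa=\cf(2^{\aleph_0})$, as is the case for $\D=\R$. For every $N\geq1$ there is a ladder with levels $0,\dots,N$ that becomes incomplete when any one level is removed. Consequently, $c(\kappa)=\infty$.
\end{theorem}
\begin{proof}
Partition $\D$ into $\theta$ blocks so that any union of fewer than $\theta$ blocks has size less than $\kappa$. For $\kappa=\theta$ singletons will do, and otherwise we cut $\kappa$ into intervals along a cofinal sequence. Assign $2N+1$ elements of $E$ to every block, using no element twice. For $x\in\D$ group the reals of its block into one number $r_0(x)$ and $N$ pairs $r_1(x),\dots,r_N(x)$. An inequality between pairs will mean that it holds in both coordinates. Let $p_0$ be a linear order in which $r_0(x)<r_0(y)$ implies $p_0(x,y)$, and put
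$$p_s(x,y):=\big[x=y\lor r_s(x)<r_s(y)\big],\qquad1\leq s\leq N.$$
Suppose that the ladder of these orders is complete without its level $h$, and take a minimal network for what is left.

\emph{Step 1: constant tuples.} A tuple $(a,b,c)\in L_s^\pm$ is of one of three kinds. Either $p_s(a,b)$ fails, or the tuple is constant, or $a=b\neq c$. In the last case $s<N$, and we choose a point of $\Q^2$ strictly between $r_{s+1}(a)$ and $r_{s+1}(c)$. Since $\cf\kappa$ is uncountable, we can shrink $J$ to a large set on which, at each vertex, the kind and the chosen point do not depend on the index. The first and the last kinds then make the third position slack. So the tuples at every $v$ are $(f_v(i),f_v(i),f_v(i))$ for some $f_v:J\to\D$.

\emph{Step 2: vertices with small range.} Call $v$ \emph{narrow} when $f_v(J)$ is not large, and \emph{wide} when $f_v$ maps every large subset of $J$ onto a large set. Both properties pass to large subsets of $J$. Shrinking once for each vertex, we may assume that every vertex is narrow or wide. (For regular $\kappa$ a narrow $f_v$ would be constant on a large set, so narrow vertices can only occur when $\kappa$ is singular.)

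We mark some edges as \emph{pinned}. First mark all edges of narrow vertices. Then, as long as possible, mark an unmarked third edge $g$ of a wide vertex whose first two edges are already marked, and denote that vertex by $w(g)$.

We claim that no loose end is pinned. Suppose that a loose end $e$ is. Let $G$ be the least set of edges that contains $e$, and contains the first two edges of $w(g)$ whenever $g\in G$ and $w(g)$ is defined. Every $g\in G$ is pinned, so one of its ends is narrow or is $w(g)$. If $g\neq e$ then it has another end of the form $w(g')$ with $g'\in G$. It follows that $e$ is the only loose end in $G$, and that a wide vertex with an edge in $G$ has all three edges in $G$. There are $i\neq j$ in $J$ with $f_v(i)=f_v(j)$ for all narrow $v$, because these finitely many maps have ranges of size less than $\kappa$. Labeling $G$ by $j$ and the other edges by $i$ gives a solution that violates rigidity. This proves the claim. In particular, wide vertices exist.

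\emph{Step 3: labels with prescribed comparisons.} For $x\in\D$ let $r(x)\in\R^{2N+1}$ list all the reals of its block. We show that for any $\varepsilon_1,\dots,\varepsilon_k\in\{+,-\}^{2N+1}$ there are $j_1,\dots,j_{k+1}\in J$ with
\begin{equation}\label{Signs}
\sgn\big(r(f_v(j_p))-r(f_v(j_q))\big)=\varepsilon_p\quad\text{for all wide $v$ and all $p<q$.}
\end{equation}
Choose $i_\xi\in J$, $\xi<\theta$, so that the values of the wide $f_v$ at $i_\xi$ avoid all blocks met by the values of wide maps at earlier indices. This is possible since the union of those blocks is not large, and so neither is its preimage under a wide map. Passing to $\theta$ of the indices, we may assume that which of the values $f_v(i_\xi)$ share a block does not depend on $\xi$. Listing the reals of the distinct blocks met at $i_\xi$, in the same order for all $\xi$, we obtain a family as in Lemma \ref{Ent}. The lemma, with $\varepsilon_p$ repeated once for each listed block, gives \eqref{Signs}.

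\emph{Step 4: a solution.} Call a wide vertex \emph{lower} or \emph{upper} when its level is less or greater than $h$. Call an edge \emph{fixed} when it is pinned or joins two lower vertices, and list the other edges as $g_1,\dots,g_k$. By Step 2 they include the loose ends. Each $g_p$ has at most one lower end. Choose $\varepsilon_p$ by the following rules, filling in the remaining signs arbitrarily.
\begin{itemize}
\item For every $s$ with $h<s\leq N$, the two coordinates of $r_s$ get opposite signs.
\item If $g_p$ is the first edge of a lower vertex of level $s$, the coordinates of $r_s$ get $+$. If it is the second edge, they get $-$.
\item If $g_p$ is the third edge of a lower vertex carrying $L_s^\pm$, the coordinates of $r_{s+1}$ get the corresponding sign $\pm$.
\end{itemize}
The rules do not conflict, as the last two concern only $r_0,\dots,r_h$. Take indices as in \eqref{Signs}, and label each $g_p$ by $j_p$ and all fixed edges by $j_{k+1}$.

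A narrow vertex has only fixed edges and is satisfied. Let $v$ be wide of level $s$, and let $x,y,z$ be the values of $f_v$ at the labels of its edges. Suppose first that one of its first two edges is some $g_p$, and take the least such $p$. Then $\varepsilon_p$ determines how $r(x)$ and $r(y)$ compare. For an upper $v$ the two coordinates of $r_s$ compare in opposite ways, and for a lower $v$ we have $r_s(x)>r_s(y)$. Either way $p_s(x,y)$ fails and $v$ is satisfied. Suppose next that the first two edges are fixed, so that $x=y$. If the third is fixed as well then $v$ is satisfied. This is always so for an upper $v$, whose fixed edges are pinned. Otherwise $v$ is lower, and it is satisfied by the third rule.

We have a solution with distinct labels on the loose ends, a contradiction. Hence every bond that defines $I_3$ from the ladder uses all $N+1$ levels. Lemma \ref{Ladder} and Corollary \ref{Single} give $c(\kappa)\geq N+1$ for every $N$.
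\end{proof}

\section{Comparison with finite domains}\label{Fin}

A recurring theme of \cite{Kos} is that large finite domains do not behave like infinite ones. The same happens here, both for the number of copies and for the share of complete relations. Part (ii) below is in the spirit of the observation of Cook and Bruck mentioned in the Introduction.

\begin{theorem}\label{Finite}
\textup{(i)} $c(d)\geq\log_2d$ for every finite $d\geq2$.

\textup{(ii)} The share of complete ternaries on a domain of finite size $d\geq2$ is at most $3d^3\,2^{-d}$.

\textup{(iii)} If each triple from a countably infinite domain is included in $T$ independently with probability $1/2$ then $T$ is almost surely diagonal.
\end{theorem}
\begin{proof}
(i) On $\{0,\dots,d-1\}$ let $T$ consist of $(0,0,1)$ and all $(x,x,0)$ with $x\neq0$. Combined with permutations of the domain, a copy of $T$ passes a value on and reports whether it equals a prescribed element. Take three chains of such tests, each starting at a free variable, and bond the reports for every element between the first and the second chain and between the second and the third. This defines $I_3$, so $T$ is complete.

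Suppose that a minimal network has $m$ vertices with $2^m<d$. Then there are indices $i\neq j$ whose tuples have equal third members at every vertex. A labeling by $i$ and $j$ is therefore a solution whenever the first two edges of each vertex have equal labels. Linking the first two edges of each vertex groups the edges into paths and cycles, each with at most two loose ends. Labeling a group that has a loose end by $j$, and everything else by $i$, violates rigidity.

(ii) A complete $T$ has a pattern on $d$ indices with a tight position, say the third. The $c_k$ are distinct and so exhaust $\D$. Hence $T$ meets the line $\{(a_i,b_i)\}\times\D$ in exactly one point. There are $3d^2$ lines parallel to the axes, and the share of relations meeting a given one in exactly one point is $d\,2^{-d}$.

(iii) For finite $X$ and $x\notin X$ consider the event that $(x,x,x)$ belongs to $T$ and no other tuple in $(X\cup\{x\})^3$ involving $x$ does. For fixed $X$ these events are independent and have the same positive probability. So almost surely every finite $X$ admits such an $x$, and recursively we get an infinite set on which $T$ is teridentity.
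\end{proof}

\section{Conclusions and open problems}

We determined which ternaries can replace teridentity in Peirce's reduction thesis on countably infinite and weakly compact domains. They are the triangular ones, and replacing teridentity by any of them adds at most two ternary factors to a minimal reduction of a non-degenerate relation. On every other infinite domain some incomplete sets of ternaries become complete together, and three copies of a complete ternary do not always suffice. Three kinds of behavior occur in ZFC:
$$c(\aleph_0)=3,\qquad5\leq c(\beth_\omega)<\infty,\qquad c(2^{\aleph_0})=\infty.$$

Under the continuum hypothesis the last equality applies to $\aleph_1$. Martin's axiom for $\aleph_1$ rules out entangled sets of size $\aleph_1$ \cite{AS}, so our construction does not settle this cardinal in general.
\begin{quote}{\bf Problem 1:} Is it consistent that $c(\aleph_1)$ is finite? Does the proper forcing axiom imply it?\end{quote}
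The proof of Theorem \ref{Beth} reduces completeness at $\beth_\omega$ to finitely many patterns, but gives no explicit bound. An analog of Lemma \ref{Peel} for an order divided into blocks would provide one.
\begin{quote}{\bf Problem 2:} Find $c(\beth_\omega)$ and a completeness criterion for this cardinality.\end{quote}
Ternarity of the factors is used in Lemma \ref{Peel} at a specific point: a vertex with two edges into a flexible set has only one edge left, and can be satisfied by copying its label. This fails for vertices of higher degree.
\begin{quote}{\bf Problem 3:} Which relations of arity $4$ or more on a countably infinite domain produce teridentity when bonded with unaries and binaries?\end{quote}

\end{document}
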